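# Geometric Optics Approximation Sampling in High Dimensions: Sharp Lipschitz Bounds for Far-Field Reflector Maps

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine how the Lipschitz constant of a far-field reflector map can grow with the dimension. Let the source be uniform on $S^n$ and let the target have density $g\ge M^{-n}$. The relevant parameter is a number $a\ge0$ for which $1/(a+g^{-1/n})$ is itself the polar radius of a convex reflector. Every positive $C^2$ density admits such a number. We prove that the reflector map has Lipschitz constant at most $512M^5L$, where $L^{1/n}-L^{-2}=a$. This bound is dimension-free for $a<1$, of order $\sqrt{n/\log n}$ for $a=1$, and of order $a^n$ for $a>1$. For every $n\ge2$ and $a\ge0$ we construct such a target, with $M=1+a$, onto which no transport map of any kind has Lipschitz constant below $L/3$. Reflectors therefore attain the optimal worst-case order in all three regimes. The dual reflector has no such transition: its map satisfies a dimension-free bound for every value of $a$. The upper and lower bounds extend to the hemispherical sampler used in geometric optics approximation sampling.

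## 1 Introduction

A transport sampler produces draws from a target measure by applying a fixed map to draws from a simple source. The Lipschitz constant of this map bounds the amplification of errors in the source sample. It also transfers concentration, isoperimetric and spectral estimates from the source to the target [17]. In high dimensions, these uses require a constant whose dependence on the dimension is known.

For the quadratic cost on $\mathbb R^n$, the model result is Caffarelli's contraction theorem [3]. Carlier, Figalli and Santambrogio [4] extended it to densities of the form $V^{-n}$, and Ammari and Figalli [1] removed the exponential dependence on $n$ from their bounds. Gwóźdź [11] obtained dimension-free estimates for compactly supported targets.

On the sphere, Fathi, Mikulincer and Shenfeld [7] proved that the Langevin transport onto a density with $K$-Lipschitz logarithm has Lipschitz constant at most $\exp\big(35(K/\sqrt{n-1}+K^2/(n-1))\big)$. This is dimension-free when $K=O(\sqrt n)$. Aryan, Han and Zhu [2] constructed contractions by geometric flows, including maps from a hemisphere onto its convex subsets. For optimal maps with the squared geodesic cost, there is a perturbative contraction theorem [9], and there are obstructions on the hemisphere [6].

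Geometric optics approximation sampling (GOAS), proposed by Sun and Zheng [18], uses a different map. Rays from a point source in $\mathbb R^{n+1}$ are reflected by a convex surface, and the reflected directions are projected stereographically to $\mathbb R^n$. The reflector map is optimal for the cost $-\log(1-x\cdot y)$ [21]. Its regularity in a fixed dimension is well understood [10, 14, 16, 20], but those estimates do not track $n$. In GOAS, $n$ is the number of unknown parameters. It is thus natural to ask for which targets the Lipschitz constant stays bounded as $n\to\infty$, and how much is lost by requiring the sampler to be a reflector.

The answer is expressed in the geometry of reflectors. Suppose that the target density satisfies $g\ge M^{-n}$ and that $1/(a+g^{-1/n})$ is the polar radius of a convex reflector. For fixed $a$ and $M\ge1+a$, and for large $n$, the largest possible Lipschitz constant of the reflector map is, up to factors depending only on $M$,
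$$
(1-a)^{-1/2}\quad(a<1),\qquad \sqrt{n/\log n}\quad(a=1),\qquad a^n\quad(a>1).
$$
The same orders result if, for each target, one may choose the best of all transport maps.

The upper bound uses a maximum principle in the tradition of Pogorelov, as in [3, 10, 16]. Working with $g^{-1/n}$ follows [4], and the conformal invariance of the underlying Monge–Ampère operator is known [19]. The new step is to weight the derivative of the map by the ratio of the dual and primal radii, and to compute in a pair of stereographic charts attached to the maximum point. The curvature term of Ma, Trudinger and Wang [16] then has an exact effect: it adds a constant to $g^{-1/n}$.

Our contributions are the following.

- We prove an explicit Lipschitz bound for the reflector map, valid for all $n\ge2$ and $a\ge0$ (Theorem 4.1). To our knowledge, it gives the first dimension-free Lipschitz estimate for reflectors. The dimension-free range includes nonsmooth targets, targets with log-Lipschitz constant of order $n$, and targets with Bakry–Émery curvature below $-n$ at some points.

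- We prove a lower bound of the same order for arbitrary transport maps (Theorem 4.2). It shows that the threshold $a=1$, the critical logarithm and the exponential rate are sharp.

- We treat nonuniform sources (Theorem 4.4). As a consequence, the dual reflector map has a dimension-free Lipschitz constant even for targets onto which every forward map has an exponentially large one.

Section 2 introduces the reflector problem and the class of targets. Section 3 develops the maximum principle. Section 4 proves the Lipschitz estimates and applies them to the GOAS sampler. Section 5 gives examples, and Section 6 discusses limitations. Elementary geometric facts and an approximation argument are placed in the appendices.

## 2 Far-field reflector maps and admissible targets

This section recalls the facts about reflectors that we use and defines the parameter $a$.

### 2.1 Primal and dual reflectors

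Throughout, $n\ge2$ and $\sigma$ is the uniform probability measure on $S^n\subset\mathbb R^{n+1}$. Lipschitz constants on the sphere refer to the geodesic distance, and $\nabla$ is the covariant derivative. We write the source and target probability measures as
$$
\mu_I=p^{-n}\sigma,\qquad \mu_O=h^{-n}\sigma,
$$
where $p$ and $h$ are positive and continuous. The normalization forces $\min p\le1\le\max p$, and likewise for $h$. The uniform source is $p=1$.

A radial graph $R_\rho=\{\rho(x)x:x\in S^n\}$ is a *convex reflector* if $\rho$ is touched from above at each point by a paraboloid $x\mapsto d/(1-x\cdot y)$, with $d>0$ and $y\in S^n$, that lies above $\rho$ everywhere.

**Theorem 2.1** (Existence, uniqueness and smoothness). *There are positive continuous functions $\rho,\rho^*$ and a Borel map $T$ such that $T_\sharp\mu_I=\mu_O$ and*
$$
\rho(x)\rho^*(y)(1-x\cdot y)\le1\quad\text{for all }x,y,\qquad\text{with equality when }y=T(x).\tag{2.1}
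$$
*These properties determine $T$ almost everywhere, and $T$ is the reflection map of $R_\rho$. Exchanging the two measures gives the reflection map $T^*$ of the dual reflector $R_{\rho^*}$. If $p,h\in C^\infty$, then $\rho,\rho^*\in C^\infty$, and $T$ is a diffeomorphism with inverse $T^*$.*

For existence, uniqueness and duality, see [8, 21]. For smoothness, see [10] or [14, Theorem 2.4 and Section 2.2]. We call $T$ the *reflector map*. A bound on $\operatorname{Lip}(T)$ refers to its continuous representative.

### 2.2 A convexity parameter for the target

**Definition 2.1** (Admissible function). A positive continuous function $u$ on $S^n$ is *admissible* if it is a supremum of affine functions $\alpha+v\cdot y$ that are nonnegative on $S^n$.

**Lemma 2.2.** *Let $u$ be positive and continuous.*

1. *The function $u$ is admissible if and only if $1/u$ is the polar radius of a convex reflector.*
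2. *Admissibility is preserved by sums, positive multiples, finite maxima, rotations and positive uniform limits.*
3. *If $u\in C^2$, then $u$ is admissible provided that*
$$
\mathcal K[u]:=2u\nabla^2u+(u^2-|\nabla u|^2)I\ge0.\tag{2.2}
$$

These standard facts are proved in Appendix A.

**Definition 2.2** (Target class). For $a\ge0$ and $M\ge1$, the class $\mathcal C_n(a,M)$ consists of the probability measures $h^{-n}\sigma$ such that $h\le M$ and $a+h$ is admissible.

By (2.2), any positive $C^2$ target belongs to this class with $a=2\|\nabla^2h\|_\infty+\|\nabla h\|_\infty$ and $M=\max h$.

Let $L=L_n(a)\ge1$ be the unique solution of
$$
L^{1/n}-L^{-2}=a.\tag{2.3}
$$
It is continuous and increasing in $a$, and $L_n(0)=1$. For fixed $a$ and $n\to\infty$,
$$
L_n(a)\sim\begin{cases}(1-a)^{-1/2},&a<1,\\ \sqrt{2n/\log n},&a=1,\\ a^n,&a>1.\end{cases}\tag{2.4}
$$
Indeed, if $a<1$, then $L\le(1-a)^{-1/2}$ for every $n$, so $L^{1/n}\to1$. If $a=1$, then $\log L=n\log(1+L^{-2})$, so $L\to\infty$ and $L^2\log L\sim n$. If $a>1$, then $a^n\le L=(a+L^{-2})^n\le(a+a^{-2n})^n$.

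## 3 A dimension-free maximum principle

In this section $p$ and $h$ are smooth. We study the function
$$
\Psi(x)=\|DT(x)\|\,\frac{\rho^*(T(x))}{\rho(x)},
$$
where $\|\cdot\|$ is the operator norm. We first bound the oscillation of the weight, and then derive an inequality at a maximum point of $\Psi$.

### 3.1 Oscillation of the polar radius

The next lemma is a quantitative version of the mass balance argument in [5, 14].

**Lemma 3.1.** *We have*
$$
R:=\frac{\max\rho}{\min\rho}=\frac{\max\rho^*}{\min\rho^*}\le8\left(\frac{\max h}{\min p}\right)^2.
$$

*Proof.* Since $T$ is onto, (2.1) gives $1/\rho^*(y)=\max_x\rho(x)(1-x\cdot y)$, together with the symmetric formula for $1/\rho$. Hence $\min\rho^*=1/(2\max\rho)$ and $\min\rho=1/(2\max\rho^*)$. This proves the equality.

Let $x^*$ maximize $\rho$ and let $y^*$ maximize $\rho^*$, so that $\rho(x^*)\rho^*(y^*)=R/2$. Multiply the inequalities (2.1) for the pairs $(x,y^*)$ and $(x^*,T(x))$. Since $\rho(x)\rho^*(T(x))\ge1/2$, we obtain
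$$
(1-x\cdot y^*)(1-x^*\cdot T(x))\le4/R.
$$
We may assume $R>4$. The preimage of the hemisphere $\{y:x^*\cdot y\le0\}$ then lies in the cap $\{x:x\cdot y^*\ge1-4/R\}$. Its angular radius $\tau<\pi/2$ satisfies $\sin^2\tau\le8/R$.

This cap has $\sigma$-measure at most $\frac12\sin^n\tau$. To see this, project it orthogonally to the equatorial ball and dilate by $1/\sin\tau$; the area density $(1-|z|^2)^{-1/2}$ is increasing in $|z|$. Conservation of mass now gives
$$
\tfrac12(\max h)^{-n}\le\tfrac12(\min p)^{-n}(8/R)^{n/2},
$$
which is the claim. $\square$

### 3.2 Primal–dual stereographic coordinates

Fix $x_0$ and put $y_0=T(x_0)$. By (2.1), $y_0\ne x_0$. Rotate the sphere so that $y_0$ is the north pole, and let
$$
Q(y)=\frac{(y_1,\dots,y_n)}{1-y_{n+1}},\qquad q=Q(x_0),\qquad s=1+|q|^2.
$$
We parametrize incident and reflected directions by
$$
x=Q^{-1}(q+\xi),\qquad y=Q^{-1}\big(q-\zeta/|\zeta|^2\big).
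$$
These are smooth charts with origins $x_0$ and $y_0$. In them the round metric is $|d\xi|^2/k^2$ and $|d\zeta|^2/\ell^2$ respectively, where
$$
k(\xi)=\tfrac12(s+2q\cdot\xi+|\xi|^2),\qquad \ell(\zeta)=\tfrac12(1-2q\cdot\zeta+s|\zeta|^2).\tag{3.1}
$$
The formula for chordal distance under stereographic projection gives
$$
1-x\cdot y=\frac{E(\xi,\zeta)}{2k(\xi)\ell(\zeta)},\qquad E=1+2\xi\cdot\zeta+|\xi|^2|\zeta|^2.\tag{3.2}
$$

Let $\zeta=Z(\xi)$ represent $T$ near $x_0$, and define
$$
P=kp,\qquad H=\ell h,\qquad e^{2\phi}=2k/\rho,\qquad e^{2\psi}=\ell/\rho^*,\qquad b=\tfrac12\log E.
$$
Subscripts on these functions denote coordinate derivatives. By (2.1), $\phi(\xi)+\psi(\zeta)\ge b(\xi,\zeta)$, with equality when $\zeta=Z(\xi)$. Consequently
$$
D\phi=D_\xi b(\xi,Z),\qquad w:=D^2\phi-D^2_{\xi\xi}b(\xi,Z)=D^2_{\xi\zeta}b(\xi,Z)\,DZ,\tag{3.3}
$$
and $w$ is symmetric and positive semidefinite.

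The matrix $D^2_{\xi\zeta}b$ is $E^{-1}$ times an orthogonal matrix. Indeed, $b=\log|\xi-\xi'|+\log|\zeta|$ with $\xi'=-\zeta/|\zeta|^2$. The mixed Hessian of $\log|\xi-\xi'|$ and the derivative of $\xi'$ are orthogonal matrices multiplied by $|\xi-\xi'|^{-2}$ and $|\zeta|^{-2}$, respectively. The case $\zeta=0$ follows by continuity.

Conservation of mass reads $|\det DZ|=(H(Z)/P)^n$. Hence $w$ is positive definite and
$$
\log\det w=n\log H(Z)-n\log P-n\log E(\xi,Z).\tag{3.4}
$$
Moreover, $\|DT\|=(k/\ell)E\|w\|$, and $E=e^{2\phi+2\psi}$ on the graph of $Z$. Therefore
$$
\Psi=\tfrac12e^{4\phi}\|w\|.\tag{3.5}
$$

After a rotation about the polar axis, we may assume
$$
w(0)=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad\lambda:=\lambda_1=\max_i\lambda_i.
$$
Up to terms of degree six,
$$
b=\xi\cdot\zeta+\tfrac12|\xi|^2|\zeta|^2-(\xi\cdot\zeta)^2.
$$
Thus (3.3) gives $Z=D\phi+O(|\xi|^3)$ and $w=D^2\phi-|Z|^2I+2Z\otimes Z+O(|\xi|^4)$. At the origin it follows that
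$$
D\phi=0,\qquad DZ=D^2\phi=w,\qquad \partial_{ij}Z^m=\partial_mw_{ij}=\phi_{ijm},\tag{3.6}
$$
and that, for every $i$,
$$
\partial_{ii}w_{11}=\partial_{11}w_{ii}+2(\lambda^2-\lambda_i^2).\tag{3.7}
$$

### 3.3 The inequality at a maximum point

Now let $x_0$ be a maximum point of $\Psi$. Set
$$
\Lambda=\|DT(x_0)\|=s\lambda,\qquad r=\frac{\Lambda\,p(x_0)}{h(y_0)}=\frac{\lambda P(0)}{H(0)},\qquad \theta=\frac{n-1}{n}\,r^{1/(n-1)}.
$$

**Proposition 3.2** (Pointwise inequality). *If $r>1$, then at the origin*
$$
\lambda\,(H_{11}+2\theta P)+\frac{2H_1(H_1-P_1)}{P}\le\frac{H\,(P_{11}+2H)}{\lambda P}.\tag{3.8}
$$

*Proof.* For $i\ne1$ and $\eta\in\mathbb R$, let $v(t)=e_1+t\eta e_i$. For $i=1$, let $v(t)=e_1$. By (3.5), the function
$$
t\longmapsto e^{4\phi(te_i)}\,\frac{v(t)\cdot w(te_i)v(t)}{|v(t)|^2}
$$
has a maximum at $t=0$. Using (3.6), its first two derivatives give, for all $i$ and $\eta$,
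$$
\phi_{11i}=0,\qquad \partial_{ii}w_{11}+4\eta\phi_{1ii}-2\eta^2(\lambda-\lambda_i)+4\lambda\lambda_i\le0.\tag{3.9}
$$
For $i=1$, the terms containing $\eta$ vanish because $\phi_{111}=0$.

Put $t_i=\phi_{1ii}/\lambda_i$ and $u_i=\log(\lambda/\lambda_i)\ge0$. If $u_i=0$, then (3.9) forces $t_i=0$. Otherwise, choose $\eta=\phi_{1ii}/(\lambda-\lambda_i)$. Divide by $\lambda_i$, sum over $i$, and use (3.7). This yields
$$
0\ge\sum_i\frac{\partial_{11}w_{ii}}{\lambda_i}+4\lambda\sum_i\sinh u_i+\sum_{u_i>0}\frac{2t_i^2}{e^{u_i}-1}+4n\lambda.\tag{3.10}
$$

Next set $\alpha=H_1/P$ and $\beta=P_1/P$, so that $\lambda H_1/H=r\alpha$. Note that $\log E(\xi,Z)=2\xi\cdot Z+O(|\xi|^4)$. Equation (3.4) and its first derivative in $\xi_1$ give
$$
\sum_iu_i=n\log r,\qquad\sum_it_i=n(r\alpha-\beta).
$$
Since $\partial_{11}Z=0$ by (3.6) and (3.9), the second derivative of (3.4) gives
$$
\sum_i\frac{\partial_{11}w_{ii}}{\lambda_i}=\sum_{i,j}\frac{\phi_{1ij}^2}{\lambda_i\lambda_j}+n\left(\frac{\lambda^2H_{11}}H-r^2\alpha^2-\frac{P_{11}}P+\beta^2\right)-4n\lambda.
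$$
Substitute this into (3.10), and keep only the diagonal terms of the double sum. The terms $4n\lambda$ cancel. As $1+2/(e^u-1)=\coth(u/2)$, we obtain
$$
0\ge\frac{4\lambda}n\sum_i\sinh u_i+\frac1n\sum_{u_i>0}t_i^2\coth\frac{u_i}2+\frac{\lambda^2H_{11}}H-\frac{P_{11}}P-r^2\alpha^2+\beta^2.\tag{3.11}
$$

We estimate the two sums. Since $u_1=0$ and $\sinh$ is convex on $[0,\infty)$,
$$
\frac2n\sum_i\sinh u_i\ge\frac{n-1}n\left(r^{n/(n-1)}-r^{-n/(n-1)}\right)\ge\theta r-\frac1r.
$$
Since $\tanh$ is concave on $[0,\infty)$, we have $\sum_i\tanh(u_i/2)\le n(r-1)/(r+1)$. The Cauchy–Schwarz inequality then gives
$$
\frac1n\sum_{u_i>0}t_i^2\coth\frac{u_i}2\ge\frac{r+1}{r-1}(r\alpha-\beta)^2.
$$
Finally,
$$
\frac{r+1}{r-1}(r\alpha-\beta)^2-r^2\alpha^2+\beta^2=2r\alpha(\alpha-\beta)+\frac{2r}{r-1}(\alpha-\beta)^2.
$$
Therefore (3.11) implies
$$
0\ge2\lambda\left(\theta r-\frac1r\right)+\frac{\lambda^2H_{11}}H-\frac{P_{11}}P+2r\alpha(\alpha-\beta).
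$$
Multiplying by $H/\lambda$ and using $rH=\lambda P$ proves (3.8). $\square$

*Remark 3.1.* The dimension enters (3.8) only through $\theta$. For the uniform source, $2P(0)=\ell_{11}$, so the coefficient of $\lambda$ is $\partial_{11}\big(\ell\,(\theta+h)\big)$. This is why the convexity of $h$ plus a constant is the relevant hypothesis. The available constant $\theta$ behaves like $\Lambda^{1/n}$, which explains the first term of (2.3).

## 4 Lipschitz analysis

Write $L=L_n(a)$. We record two facts for use with Proposition 3.2.

First, suppose that $r\ge8L$. Since $(1-1/n)^{n-1}\ge1/e$ and $8>e^2$, we have $\theta\ge(eL)^{1/n}\ge(1+1/n)(a+L^{-2})$. Hence
$$
\theta\ge1,\qquad\theta-a\ge L^{-2}+\frac an,\qquad\theta-a\ge(1-a)_+.\tag{4.1}
$$

Second, let $u$ be smooth and admissible, and put $G=\ell u$. By Lemma 2.2, a nonnegative affine function $A$ touches $u$ from below at $y_0$. By (3.1) and (3.2), $\ell A$ is a nonnegative polynomial of degree at most two in $\zeta$. Its restriction to the first axis has nonpositive discriminant. As $\ell A$ touches $G$ from below at the origin,
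$$
G_{11}\ge\frac{G_1^2}{2G}=\frac{G_1^2}{u(y_0)}\qquad\text{at }\zeta=0.\tag{4.2}
$$

### 4.1 Upper bound for the reflector map

**Theorem 4.1** (Lipschitz bound). *Let $\mu_O\in\mathcal C_n(a,M)$. The reflector map from $\sigma$ to $\mu_O$ satisfies*
$$
\operatorname{Lip}(T)\le512\,M^5L_n(a).
$$
*In particular, if $a<1$, then $\operatorname{Lip}(T)\le512M^5(1-a)^{-1/2}$ in every dimension.*

*Proof.* By Appendix B, we may assume that $h$ is smooth. We claim that $\Lambda<8ML$ at a maximum point of $\Psi$. Suppose otherwise. Then $r=\Lambda/h(y_0)\ge8L$, so (3.8) and (4.1) hold.

Let $G=\ell\,(a+h)$, and write $h$ for $h(y_0)$. At the origin, (3.1) gives
$$
P=\frac s2,\quad P_1=q_1,\quad P_{11}=1,\qquad H=\frac h2,\quad H_1=G_1+aq_1,\quad H_{11}=G_{11}-as.
$$
Insert these values into (3.8), and use (4.2) together with $H_1(H_1-P_1)\ge P_1(H_1-P_1)$. The result is
$$
\Lambda(\theta-a)+\frac{\Lambda G_1^2}{s(a+h)}+\frac{4q_1G_1}s-\frac{4(1-a)q_1^2}s\le\frac{h(1+h)}\Lambda.
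$$
The sum of the two terms containing $G_1$ is at least $-4(a+h)q_1^2/(s\Lambda)$. Since $q_1^2\le s$, $h\le M$ and $M\ge1$,
$$
\Lambda(\theta-a)\le4(1-a)_++\frac{6M^2+4a}\Lambda.
$$
By (4.1) and $\Lambda\ge8$, the first term on the right is at most $\frac12\Lambda(\theta-a)$. Thus
$$
32M^2L^2(\theta-a)\le\tfrac12\Lambda^2(\theta-a)\le6M^2+4a.\tag{4.3}
$$
On the other hand, (4.1) gives $L^2(\theta-a)\ge1+aL^2/n\ge\max\{1,a/2\}$, where for $a>2$ we use $L^2\ge a^{2n}\ge n$. The left side of (4.3) is therefore at least $16M^2+8a$. This contradiction proves the claim.

For any $x$, the inequality $\Psi(x)\le\Psi(x_0)$ and Lemma 3.1 now give
$$
\|DT(x)\|\le R^2\Lambda\le(8M^2)^2\cdot8ML.\qquad\square
$$

### 4.2 Lower bound for arbitrary transport maps

We use the standard isoperimetric obstruction to Lipschitz transport; see [7] for a Gaussian instance. Let $\tau(y)=\arcsin y_1$. Suppose that the target density $g$ is continuous, is even in $y_1$, and equals a constant $g_0$ on $\{\tau=0\}$. Then every Lipschitz map $S$ with $S_\sharp\sigma=g\sigma$ satisfies
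$$
\operatorname{Lip}(S)\ge1/g_0.\tag{4.4}
$$
Indeed, the set $\{\tau\circ S\le0\}$ has measure $1/2$, and $S$ maps its $\varepsilon$-neighborhood into $\{\tau\le\operatorname{Lip}(S)\varepsilon\}$. By Lévy's isoperimetric inequality [13], that neighborhood has at least the measure of the $\varepsilon$-neighborhood of a hemisphere. Hence
$$
\sigma(0<\tau\le\varepsilon)\le\mu_O\big(0<\tau\le\operatorname{Lip}(S)\varepsilon\big),
$$
and letting $\varepsilon\to0$ gives (4.4).

**Theorem 4.2** (Lower bound). *For every $n\ge2$ and $a\ge0$, there is $\mu_O\in\mathcal C_n(a,1+a)$ such that every map $S$ with $S_\sharp\sigma=\mu_O$ satisfies*
$$
\operatorname{Lip}(S)\ge\tfrac13L_n(a).
$$

*Proof.* If $L\le3$, take $\mu_O=\sigma$ and use (4.4). Otherwise let $c=(L/3)^{1/n}$, so that $1<c<L^{1/n}\le1+a$. For $0<t\le c$, define
$$
h_t=\max\{t,h_*\},\qquad h_*=c\cos\tau+\frac{c-a}2(1-\cos\tau).
$$
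We have
$$
a+h_*=\frac{a+c}2(1+\cos\tau)=\frac{a+c}2\max_{x\in S^n,\ x_1=0}(1-x\cdot y).
$$
Hence $a+h_t$ is admissible, $h_t\le c$, and $h_t=c$ on $\{\tau=0\}$. By (4.4), it suffices to find $t$ for which $I(t):=\int h_t^{-n}\,d\sigma$ equals $1$. The function $I$ is continuous and $I(c)=c^{-n}<1$. We show that $I(t)>1$ for small $t$.

Under $\sigma$, the variable $\tau$ has density $\omega_n\cos^{n-1}\tau$ on $[-\pi/2,\pi/2]$. The bound $\cos\tau\le e^{-\tau^2/2}$ gives $\omega_n\ge\sqrt{(n-1)/(2\pi)}\ge\sqrt{n/(4\pi)}$.

If $c\le a$, then $h_*\le c\cos\tau$. Since $\int d\tau/\cos\tau$ diverges, $I(t)\to\infty$ as $t\to0$.

If $c>a$, then $h_t=h_*$ for small $t$. By (2.3), $c-a<L^{-2}$ and
$$
L^{-2}>L^{1/n}-c=c\,(3^{1/n}-1)>1/n.
$$
On the interval $|\tau|\le L/\sqrt n<1$ we have $1-\cos\tau\le\tau^2\cos\tau$. On this interval, therefore,
$$
h_*\le c\cos\tau\left(1+\frac{\tau^2}{2L^2}\right)\le c\,e^{1/(2n)}\cos\tau.
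$$
Integrating over it, we find that for small $t$
$$
I(t)\ge\frac3L\cdot e^{-1/2}\cdot\sqrt{\frac n{4\pi}}\cdot\frac{2L}{\sqrt n}=\frac3{\sqrt{\pi e}}>1.\qquad\square
$$

**Corollary 4.3** (Worst-case optimality of reflectors). *Let $M\ge1+a$, and write $T_\mu$ for the reflector map from $\sigma$ to $\mu$. Then*
$$
\tfrac13L_n(a)\le\sup_{\mu\in\mathcal C_n(a,M)}\ \inf_{S_\sharp\sigma=\mu}\operatorname{Lip}(S)\le\sup_{\mu\in\mathcal C_n(a,M)}\operatorname{Lip}(T_\mu)\le512M^5L_n(a).
$$

*Proof.* Combine Theorems 4.1 and 4.2. $\square$

*Remark 4.1.* Together with (2.4), this gives the three regimes stated in the introduction. The corollary is nonasymptotic, so it also describes the transition window in which $a\to1$ as $n\to\infty$.

Some dependence on $M$ is necessary. A Lipschitz transport $S$ is onto, so $\sigma(U)\le\operatorname{Lip}(S)^n\mu_O(U)$ for every Borel set $U$. Hence $\operatorname{Lip}(S)\ge\max h$.

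### 4.3 Nonuniform sources and the dual reflector

As in Caffarelli's theorem, the source needs only an upper Hessian bound, and this bound enters through its square root.

**Theorem 4.4** (General source). *Let $p\in C^2$ satisfy $\nabla^2p\le BI$, and put $p_0=\min p$. Suppose that $ap_0+h$ is admissible for some $a\ge0$, and that $a$, $h$, $p$ and $1/p$ are all at most $M$. Then*
$$
\operatorname{Lip}(T)\le C(M)\sqrt{1+B}\;L_n(a),
$$
*where $C(M)$ depends only on $M$.*

*Proof.* By Appendix B, we may assume that $p$ and $h$ are smooth. Below, $C$ denotes constants depending only on $M$. By Lemma 3.1, it suffices to bound $\Lambda$. We may assume $\Lambda\ge8M^2L$, so that $r\ge8L$ and both (3.8) and (4.1) hold.

Put $\delta=p(x_0)-p_0$. Along the geodesic from $x_0$ in the direction $-\nabla p$, we have $0\le\delta-t|\nabla p|+Bt^2/2$ for all $t\ge0$. Hence $|\nabla p(x_0)|^2\le2B\delta$. Let $p'$ be the first component of $\nabla p(x_0)$ in the orthonormal frame $k\partial_i$. Formula (A.1) gives
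$$
P=\frac{sp}2,\qquad P_1=pq_1+p',\qquad P_{11}\le p+2B+|\nabla p|.
$$
The right side of (3.8) is thus at most $C(1+B)/\Lambda$.

Let $G=\ell\,(ap_0+h)$. Then $H_1=G_1+ap_0q_1$ and $H_{11}=G_{11}-ap_0s$. By (4.2), the left side of (3.8) is at least
$$
\Lambda\big((\theta-a)p_0+\theta\delta\big)+\frac{\Lambda G_1^2}{s(ap_0+h)}+\frac4{sp}(G_1+ap_0q_1)\big(G_1-(p-ap_0)q_1-p'\big).
$$
Now $q_1^2\le s$, $s\ge1$ and $p-ap_0=\delta+(1-a)p_0$. Expanding the last product and discarding its nonnegative $G_1^2$ term, we bound it from below by
$$
-C\sqrt{1+B}\,\frac{|G_1|}{\sqrt s}-C\left((1-a)_++\delta+\sqrt{B\delta}\right).
$$
Minimizing over $G_1$ and using $\theta\ge1$, we obtain
$$
\Lambda\big((\theta-a)p_0+\delta\big)\le\frac{C(1+B)}\Lambda+C\left((1-a)_++\delta+\sqrt{B\delta}\right).
$$
Here $C\sqrt{B\delta}\le\Lambda\delta/2+C^2B/(2\Lambda)$. We may also assume that $\Lambda\ge2CM$. Then $C\delta\le\Lambda\delta/2$, and (4.1) gives $C(1-a)_+\le\Lambda(\theta-a)p_0/2$. Absorbing these terms yields $\Lambda^2(\theta-a)\le C(1+B)$. Since $\theta-a\ge L^{-2}$, the result follows. $\square$

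**Corollary 4.5** (Dual reflector). *Let the source be uniform. If $h\in C^2$, $M^{-1}\le h\le M$ and $\nabla^2h\le BI$, then in every dimension*
$$
\operatorname{Lip}(T^*)\le C(M)\sqrt{1+B}.
$$

*Proof.* Exchange the source and target. Constants are admissible, so Theorem 4.4 applies with $a=0$. $\square$

### 4.4 The hemispherical GOAS sampler

In [18, Section 2], rays leave through the upper hemisphere and are reflected into the lower one. Let $S^n_\pm$ denote the closed hemispheres and $\sigma_\pm$ their uniform probability measures. The projection $Q$ maps $S^n_-$ onto the unit ball of $\mathbb R^n$, and the sampler is $Q\circ T$.

**Corollary 4.6** (Lipschitz constant of the sampler). *Let $\mu_O=h^{-n}\sigma_-$ be a probability measure with $h$ continuous and $0<h\le M$. Suppose that, on $S^n_-$, the function $a+h$ is a supremum of functions $(1-x\cdot y)/d$ with $x\in S^n_+$ and $d>0$. Then the reflector map from $\sigma_+$ to $\mu_O$ satisfies*
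$$
\operatorname{Lip}(Q\circ T)\le512M^5L_n(a).
$$
*If $M\ge1+a$, there is such a target for which every map from $\sigma_+$ to $Q_\sharp\mu_O$ has Lipschitz constant at least $L_n(a)/6$.*

*Proof.* Let $\bar x$ be the mirror image of $x$ in the equatorial plane, and extend $h$ evenly. For $x\in S^n_+$ and $y\in S^n_-$ we have $1-\bar x\cdot y\le1-x\cdot y$. Thus the extended function $a+h$ is the supremum of the given family together with its mirror image. Theorem 4.1 therefore applies to $h^{-n}\sigma$.

By uniqueness, the resulting map satisfies $T(\bar x)=\overline{T(x)}$. Put $y=T(x)$. In (2.1), equality holds at $(x,y)$ and $(\bar x,\bar y)$, and the inequality holds at $(\bar x,y)$ and $(x,\bar y)$. Comparing the two products gives $1-\bar x\cdot y\le1-x\cdot y$, that is, $x_{n+1}y_{n+1}\le0$. Hence $T$ exchanges the hemispheres, and its restriction solves the hemispherical problem. The upper bound follows because $Q$ is $1$-Lipschitz on $S^n_-$.

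For the lower bound, restrict the function $h_t$ of Theorem 4.2 to $S^n_-$. It satisfies the hypothesis, because for $y\in S^n_-$ the maxima of $1-x\cdot y$ over $S^n$ and over $\{x_1=0\}$ are attained in $S^n_+$. Lévy's inequality for subsets of $S^n_+$ follows by doubling them, so (4.4) remains valid. Finally, $Q^{-1}$ is $2$-Lipschitz. $\square$

*Remark 4.2.* In terms of the target density $\pi$ on the unit ball, the convexity hypothesis holds whenever
$$
\left(\tfrac12|S^n|\,\pi(z)\right)^{-1/n}+\frac a2(1+|z|^2)
$$
is a supremum of functions $c_i|z-z_i|^2$ with $c_i>0$ and $|z_i|\ge1$.

## 5 Examples

The first example shows that the dimension-free range is not a positive curvature condition. The second shows that the threshold $a=1$ detects a phase transition in a standard statistical family. The source is $\sigma$ in both.

### 5.1 Nonsmooth targets with negative curvature

Let $F\subset S^n$ be any compact set of Euclidean diameter $D>0$, and let
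$$
g(y)\propto\min_{x\in F}\,(1-x\cdot y)^{-n}.
$$
Then $h$ is admissible, and $\max h\le\max h/\min h\le16/D^2$. Theorem 4.1 with $a=0$ gives $\operatorname{Lip}(T)\le512(16/D^2)^5$, whatever the dimension and the shape of $F$.

Suppose that $F$ consists of two points at geodesic distance $2\pi/3$. Where the point $x$ attains the minimum, the potential $W=-\log g$ has second derivative $-n/(1-x\cdot y)$ along the geodesic from $x$. Near the midpoint of $F$, the Bakry–Émery tensor $\operatorname{Ric}+\nabla^2W$ therefore has an eigenvalue close to $-n-1$. The Lipschitz constant of $W$ is of order $n$, so the estimate of [7] is exponential in $n$ for this target.

### 5.2 Bingham distributions

Let $J$ be a symmetric matrix with $0\le J\le\kappa I$, and consider the Bingham density [15]
$$
g(y)=N^{-1}\exp\left(\tfrac n2\,y\cdot Jy\right),\qquad1\le N\le e^{n\kappa/2}.
$$
Put $j=y\cdot Jy$ and $v=e^{-j/2}$, so that $h=N^{1/n}v$. Differentiation gives $\nabla^2v\ge(j-\kappa)vI$ and $|\nabla v|^2\le\kappa jv^2$. The function $u=v+(2\kappa-1)_+$ satisfies $u\ge2\kappa v$, and hence
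$$
\mathcal K[u]\ge\big(u(u-2\kappa v)+jv(2u-\kappa v)\big)I\ge0.
$$
Thus the target lies in $\mathcal C_n(a,e^{\kappa/2})$ with $a=(2\kappa-1)_+N^{1/n}$.

For $\kappa\le1/2$, we have $a=0$, and the Lipschitz bound is dimension-free for every such $J$. Next fix $\kappa<1$ and suppose that $\operatorname{tr}J=o(n)$. Jensen's inequality, applied to the squared radius of a standard Gaussian vector in $\mathbb R^{n+1}$, gives $N\le\det(I-J)^{-1/2}=e^{o(n)}$. Then $a\to(2\kappa-1)_+<1$, so $\operatorname{Lip}(T)$ stays bounded.

The range $\kappa<1$ cannot be extended past $1$. For $J=\kappa e_1\otimes e_1$ with $\kappa>1$, the function $\kappa t^2+\log(1-t^2)$ is positive for small $t\ne0$. Thus $N$ grows exponentially with $n$, and (4.4) shows that every transport from $\sigma$ has Lipschitz constant at least $N$. By Corollary 4.5, the Lipschitz constant of the dual reflector map is still bounded in terms of $\kappa$ alone.

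## 6 Conclusion

The worst-case growth of the Lipschitz constant of a far-field reflector map is governed by the constant $a$ that must be added to $g^{-1/n}$ to obtain the reciprocal radius of a convex reflector. The growth is bounded below $a=1$, of order $\sqrt{n/\log n}$ at $a=1$, and exponential above it. On these classes, no other choice of transport map improves the order.

The results have several limitations. Optimality holds over a class of targets, and an individual target with $a>1$ may still have a well-conditioned reflector map. We do not claim that the factor $M^5$ is optimal. The condition $g\ge M^{-n}$ allows exponentially large density ratios, but it excludes targets on all of $\mathbb R^n$ with Gaussian tails; such targets are unbounded, so they are not Lipschitz images of a sphere in any case. Finally, the estimates concern the exact reflector. Whether a smoothed polyhedral reflector with a moderate number of paraboloids inherits them is left open.

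## Appendix A Geometry of admissible functions

Consider a stereographic chart with metric $|d\xi|^2/k^2$, where $k=\frac12(1+|q+\xi|^2)$. Express $\nabla u$ and $\nabla^2u$ in the orthonormal frame $k\partial_i$, and put $U=ku$. The Christoffel symbols of a conformal metric give
$$
DU=u\,Dk+\nabla u,\qquad D^2U=uI+\frac1k\big(\nabla^2u+(Dk\cdot\nabla u)I\big).\tag{A.1}
$$
Since $2k-|Dk|^2=1$, it follows that
$$
2U\,D^2U-|DU|^2I=\mathcal K[u].\tag{A.2}
$$

*Proof of Lemma 2.2.* A nonnegative affine minorant $\alpha+v\cdot y$ of $u$ satisfies $|v|\le\alpha\le\max u$. By compactness, an admissible function is touched at every point by such a minorant. The same compactness shows that admissibility passes to positive uniform limits. The other assertions in part 2 are immediate.

For part 1, the reciprocal radius of a convex reflector is admissible by definition. Conversely, let the nonnegative affine minorant $A=\alpha+v\cdot y$ touch $u$ at $y_0$. Set
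$$
t=\frac{\alpha^2-|v|^2}{2A(y_0)}\ge0,\qquad A'=A-t(1-y_0\cdot y)=\alpha'+v'\cdot y.
$$
Then $A'\le u$, $A'(y_0)=u(y_0)>0$ and $|\alpha'|=|v'|$. Hence $A'=(1-x\cdot y)/d$ for some $x\in S^n$ and $d>0$. Its reciprocal is a supporting paraboloid of $1/u$ at $y_0$.

For part 3, fix $y_0$. The map $x\mapsto-\nabla_y\log(1-x\cdot y)|_{y=y_0}$ is the stereographic projection of $S^n\setminus\{y_0\}$ onto $y_0^\perp$. We can therefore choose $x\ne y_0$ so that $U=u/(1-x\cdot y)$ has a critical point at $y_0$. In the stereographic chart with pole $x$, we have $k=1/(1-x\cdot y)$, so $U=ku$. By (A.2) and (2.2), $U$ is convex on $\mathbb R^n$, and its critical point is a global minimum. Thus $u(y)\ge U(y_0)(1-x\cdot y)$, with equality at $y_0$. $\square$

## Appendix B Reduction to smooth densities

Suppose that $c+h$ is admissible, where $c\ge0$. Let $\chi_j$ be a smooth nonnegative approximate identity on $SO(n+1)$, and put
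$$
\tilde h_j(y)=\int h(Oy)\chi_j(O)\,dO,\qquad\gamma_j=\left(\int\tilde h_j^{-n}\,d\sigma\right)^{1/n},\qquad h_j=\gamma_j\tilde h_j.
$$
Then $h_j$ is smooth, $h_j^{-n}\sigma$ is a probability measure, and $h_j\to h$ uniformly. Jensen's inequality gives $\gamma_j\le1$, so $h_j\le\max h$. The function $c+\tilde h_j$ is a uniform limit of convex combinations of rotations of $c+h$, so it is admissible. Hence
$$
c+h_j=(1-\gamma_j)c+\gamma_j(c+\tilde h_j)
$$
is admissible too. In particular, the class $\mathcal C_n(a,M)$ is preserved.

For Theorem 4.4, apply the same construction to $p$. It preserves the bound $\nabla^2p\le BI$. For large $j$, the hypotheses hold with $M+1$ in place of $M$ and with $a_j=ap_0/\min p_j$, which tends to $a$.

Let $(\rho_j,\rho_j^*,T_j)$ solve the smooth problems, normalized by $\min\rho_j=1$. By Lemma 3.1 and its proof, $\rho_j$ and $\rho_j^*$ are uniformly bounded above and away from zero. Their reciprocals are maxima of affine functions with uniformly bounded slopes. The maps $T_j$ are uniformly Lipschitz by the smooth case of the relevant theorem. The Arzelà–Ascoli theorem [12] therefore gives a subsequence along which all three converge uniformly. The limit satisfies (2.1) and pushes $\mu_I$ to $\mu_O$. By Theorem 2.1 it is the reflector map, and it inherits the Lipschitz bound.
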